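# Regression discontinuity design with many covariates: the minimax rate of linear adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units sort around the threshold of a regression discontinuity design (RDD), covariates must be controlled for. This paper determines the cost of doing so when their number $L$ is large. The adjustment is linear and no sparsity is assumed. The covariates are sub-Gaussian and well conditioned, their quadratic forms concentrate, and their distribution may jump at the threshold. If the second moments have two derivatives in the running variable on either side, and $L$ is at most a small multiple of $n$, the minimax rate is
$$n^{-2/5+\Theta\left((L/n)^{2/3}\right)}.$$
In this range the univariate rate survives if and only if $L=O(n/(\log n)^{3/2})$, although the usual bandwidth contains only $n^{4/5}$ observations. When $L$ is proportional to $n$, the rate is polynomial but strictly slower. The lower bound holds for Gaussian data. The upper bound is attained by a polynomial-time estimator, which permits normal inference when $L=o(n/(\log n)^{3/2})$.

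## 1 Introduction

Units just above a threshold often differ from those just below it. Frölich (2007) showed that a treatment effect remains identified if observed covariates account for the difference. He also showed that it can be estimated at rate $n^{-2/5}$ for any fixed number of covariates, given enough smoothness (see also Frölich and Huber 2019). His footnote 10 leaves open what happens when the number of covariates grows with the sample.

That case matters, because the identifying assumption is rarely credible with few controls. Houses on the two sides of a school boundary (Black 1999) may differ a little in each of hundreds of attributes. The same holds for firms on the two sides of a legal size limit. Meanwhile only a small part of the sample lies near the threshold.

This paper settles the order of the resulting loss for linear adjustment with $L\le c_0n$ regressors. Under the moment conditions of Assumption 1, with smoothness of order $p$ in the running variable, the minimax exponent falls below $p/(2p+1)$ by an amount of exact order $(L/n)^{p/(p+1)}$.

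For $p=2$ there are two surprises. First, the $n^{4/5}$ observations inside the bandwidth do not limit the number of controls: almost $n$ controls leave the rate unchanged. Any guarantee that is conditional on the regressors stops at $n^{4/5}$ controls (Proposition 4). Second, when $L/n$ is a small constant, a curse of dimensionality appears in the exponent itself. In a correctly specified linear regression without a running variable, the same $L$ would only inflate the variance by a constant.

Earlier work on covariates in the RDD mostly assumes that they are balanced at the threshold, so that they affect only precision. Examples are Calonico, Cattaneo, Farrell and Titiunik (2019) for fixed $L$, Kreiß and Rothe (2023) under approximate sparsity, and Noack, Olma and Rothe (2021) for general learners.

The closest estimators are the higher-order corrections of Robins, Li, Tchetgen and van der Vaart (2008) and Liu, Mukherjee, Newey and Robins (2017), from which I take the expansion of an inverse Gram matrix. Recent refinements include Liu, Li, Gu and Liu (2026) and Chang and Kuchibhotla (2026). Bonvini and Kennedy (2022) and Kennedy, Balakrishnan, Robins and Wasserman (2024) localize such corrections. Inverting a Gram matrix inside the bandwidth, however, requires fewer regressors than local observations.

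Here each factor of the expansion receives its own bandwidth, and the bandwidths are combined as in the sparse grids of Smolyak (1963). Robins et al. (2008) use a related truncation for basis functions. Chain statistics of the kind used below appear in Kong and Valiant (2018). The lower bound borrows the cavity method with weak side information from low-rank matrix estimation (Montanari 2008; Lelarge and Miolane 2019). The versions needed here are proved in the appendix.

Section 2 gives the model and the main theorem. Section 3 constructs the estimator. Section 4 discusses the source of the loss and an extension.

## 2 RDD with many covariates

We observe $n$ independent copies of $(Y,D,Z,X)$: an outcome, a binary treatment, a running variable with threshold $0$, and covariates. Put $W=(1,X')'\in\mathbb R^L$. With $f$ the density of $Z$, define for $0<z\le1$
$$\Gamma^\pm(z)=f(\pm z)E[WW'\mid Z=\pm z],\qquad g^\pm(z)=f(\pm z)E[WY\mid Z=\pm z].$$
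Let $\mu(z)$ be the first column of $\Gamma^+(z)+\Gamma^-(z)$. Without an argument, these symbols denote limits as $z\downarrow0$. Set
$$\beta^\pm=(\Gamma^\pm)^{-1}g^\pm,\qquad \alpha^\pm=(\Gamma^\pm)^{-1}\mu,\qquad\theta^\pm=\mu'\beta^\pm,\qquad N_Y=\theta^+-\theta^-.$$
Define $N_D$ in the same way with $D$ in place of $Y$. The parameter is
$$\gamma=N_Y/N_D. \tag{1}$$

Let $m^\pm$ and $d^\pm$ be the one-sided regressions of $Y$ and $D$ on $X$ at the threshold, and $f^\pm$ the one-sided joint densities of $(X,Z)$ there. If these regressions are linear, then
$$\gamma=\frac{\int(m^+-m^-)(f^++f^-)\,dx}{\int(d^+-d^-)(f^++f^-)\,dx}.$$
This is the effect on local compliers under the conditions of Frölich (2007, Theorem 1). Otherwise (1) is its counterpart based on best linear predictors. The results below do not require linearity.

Fix $p\ge1$ and a constant $M$. Let $\mathcal P_L$ be the set of distributions satisfying Assumption 1 below, and let
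$$R(n,L)=\inf_{\tilde\gamma}\sup_{P\in\mathcal P_L}\{E_P(\tilde\gamma-\gamma)^2\}^{1/2}.$$

**Theorem 1 (Minimax rate).** *Let $M\ge M_0(p)$. There are positive constants $c_0,c,C,n_0$, depending only on $p$ and $M$, such that for $n\ge n_0$ and $1\le L\le c_0n$,*
$$c\,n^{-\frac p{2p+1}+c(L/n)^{p/(p+1)}}\le R(n,L)\le C\,n^{-\frac p{2p+1}+C(L/n)^{p/(p+1)}}.$$
*The lower bound holds even for sharp designs in which $Z$ is uniform and $(Y,X)$ is Gaussian given $Z$.* (Proof in appendix.)

Within this range of $L$ there are three consequences.

- The rate $n^{-p/(2p+1)}$ is attainable if and only if $L=O(n/(\log n)^{1+1/p})$.
- The rate $n^{-p/(2p+1)+o(1)}$ is attainable if and only if $L=o(n)$.
- If $L/n$ tends to a sufficiently small positive constant, the risk decays polynomially, with a strictly smaller exponent.

**Assumption 1.** For all unit vectors $v,w$, all matrices $B$ and all $0<|z|\le1$:

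i) *Tails.* $f(z)\le M$, $\;E[\exp\{(v'W)^2/M\}\mid Z=z]\le2$ and $E[Y^4\mid Z=z]\le M$.

ii) *Quadratic forms.* $\operatorname{Var}(W'BW\mid Z=z)\le M\|B\|_F^2$.

iii) *Smoothness.* The functions $v'\Gamma^\pm(\cdot)w$ and $v'g^\pm(\cdot)$, for both $Y$ and $D$, have Hölder norm of order $p$ at most $M$ on $[0,1]$.

iv) *Rank and first stage.* $\Gamma^\pm\succeq I/M$ and $N_D\ge1/M$.

Here $\|\cdot\|_F$ is the Frobenius norm. The Hölder norm bounds the derivatives up to order $k=\lceil p\rceil-1$ and the $(p-k)$-Hölder constant of the last one.

Conditions (i) and (ii) hold for $W$ if, given $Z$, it is a bounded affine image of independent, uniformly sub-Gaussian variables. They exclude large sets of dummies for rare categories. Condition (iii) with $p=2$ is the moment version of Frölich's requirement that both regressions and densities have two one-sided derivatives in $z$. No condition ties the two sides together, so the covariate means and covariances may jump.

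## 3 Statistical properties

### 3.1 An estimator with many bandwidths

It suffices to estimate $\theta=\theta^+$, and I drop the superscript. The other three ingredients of (1) follow by replacing $Z$ with $-Z$, or $Y$ with $D$, or both.

Let $\kappa$ be a bounded kernel on $[0,1]$ with $\int\kappa=1$ and $\int u^k\kappa(u)\,du=0$ for integers $1\le k<p$. For $p=2$, the local linear boundary kernel will do. Write $\kappa_h(z)=\kappa(z/h)/h$ and
$$H=\max\{(L/n)^{1/(p+1)},(\log n)^{-2/p}\},\qquad h_j=2^{-j}H,\qquad h=h_J,$$
$$w_0=\kappa_{h_0},\qquad w_j=\kappa_{h_j}-\kappa_{h_{j-1}}\quad(j\ge1).$$
The integer $J$ determines the usual bandwidth $h$. Let $I^+=1(Z>0)$, and let $P_F$ denote the average over a subsample $F$. Take $n$ even and split the sample into halves.

*First step.* From the first half, compute the averages $\tilde\Gamma,\tilde g,\tilde\mu$ of $I^+WW'$, $I^+WY$ and $W$, each weighted by $1(|Z|\le H)/H$. Put $A=\tilde\Gamma^{-1}$ (a generalized inverse if necessary), $\hat\alpha=A\tilde\mu$ and $\hat\beta=A\tilde g$.

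*Second step.* On the second half $F$, form the doubly robust average $P_F[\kappa_h(|Z|)\psi(\hat\alpha,\hat\beta)]$, where
$$\psi(\alpha,\beta)=W'\beta+I^+W'\alpha\,(Y-W'\beta).$$
Apart from smoothing bias, it falls short of $\theta$ by
$$(\mu-\Gamma\hat\alpha)'\Gamma^{-1}(g-\Gamma\hat\beta)=\sum_{q\ge0}(\mu-\Gamma\hat\alpha)'(I-A\Gamma)^qA(g-\Gamma\hat\beta). \tag{2}$$

*Third step.* For each $q\le\lceil\log n\rceil$, take disjoint subsamples of $F$: two, $F_0$ and $F_{q+1}$, of size $\lfloor n/6\rfloor$, and $F_1,\dots,F_q$ of size $\lfloor n/(6q)\rfloor$. Define
$$u_j=P_{F_0}[w_j(|Z|)W(1-I^+W'\hat\alpha)],\qquad v_j=P_{F_{q+1}}[w_j(|Z|)I^+AW(Y-W'\hat\beta)],$$
$$E_j^k=1(j=0)I-P_{F_k}[w_j(|Z|)I^+AWW'].$$
Estimate the $q$-th term of (2) by
$$T_q=\frac1{q!}\sum_\pi\ \sum_{j_0+\dots+j_{q+1}\le J}u_{j_0}'E_{j_1}^{\pi(1)}\cdots E_{j_q}^{\pi(q)}v_{j_{q+1}}, \tag{3}$$
where $\pi$ runs over the permutations of $\{1,\dots,q\}$.

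Add $\sum_qT_q$ to the second step, exchange the halves, and average the two results. This gives $\hat\theta$, and hence $\hat N_Y$ and $\hat N_D$. Finally, $\hat\gamma$ is $\hat N_Y/\max\{\hat N_D,1/(2M)\}$, clipped to $[-5M^4,5M^4]$. Note that $|\gamma|\le4M^4$.

Two features of (3) matter. The constraint on the *sum* of the levels $j_i$ means that the variance pays the factor $1/h$ once, and not once per factor. The average over $\pi$ removes a factorial from the variance, which is what allows $L$ proportional to $n$. That average can be computed by a recursion over the $2^q\le2n$ subsets of subsamples, as in colour coding (Alon, Yuster and Zwick 1995). The running time is therefore polynomial.

The estimator is close to the infeasible average $\bar\theta=n^{-1}\sum_i\kappa_h(|Z_i|)\psi_i(\alpha,\beta)$, which uses the true coefficients.

**Proposition 2 (Approximation).** *Let Assumption 1 hold and put $\eta=H^p$. There are constants $\rho_0,C>0$ such that the following holds for large $n$. If $1/n\le h\le H$ and $2(\sqrt\eta+H)\le\rho\le\rho_0$, then for an event $\mathcal A$ of probability at least $1-n^{-2}$,*
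$$\{E(\hat\theta-\bar\theta)^21_{\mathcal A}\}^{1/2}\le\frac{C\rho\,n^{C\eta/\rho^2}}{\sqrt{nh}}+Ch^p(\rho+\eta\log n)\,n^{C\eta}.$$
(Proof in appendix.)

The proof also explains the exponent in Theorem 1. Beyond their usual scaling, each halving of the bandwidth multiplies the bias by $1+O(H^p)$ and the variance by $1+O(L/(nH))$. There are of order $\log n$ halvings, and the two effects balance at $H^{p+1}=L/n$.

### 3.2 Asymptotic distribution

Let $\varphi=\psi^+-\psi^-$ be computed at the true coefficients for the outcome $Y-\gamma D$. Put
$$\mathcal B_n=E[\kappa_h(|Z|)\varphi]/N_D,\qquad\mathcal V_n=h\operatorname{Var}[\kappa_h(|Z|)\varphi]/N_D^2.$$
Let $\hat\varphi_i$ be the same expression with $\hat\gamma$ and the first-step coefficients from the opposite half. Put $\hat{\mathcal V}=hn^{-1}\sum_i\kappa_h(|Z_i|)^2\hat\varphi_i^2/\hat N_D^2$.

**Theorem 3 (Asymptotic distribution).** *Consider any sequence of distributions in $\mathcal P_L$ with $L=o(n/(\log n)^{1+1/p})$. Suppose $nh\to\infty$, $nh^{2p+1}=O(1)$ and $\liminf\mathcal V_n>0$. Then $\mathcal B_n=O(h^p)$, $\hat{\mathcal V}/\mathcal V_n\to1$ in probability, and*
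$$\sqrt{nh/\hat{\mathcal V}}\,(\hat\gamma-\gamma-\mathcal B_n)\to N(0,1).$$
(Proof in appendix.)

Estimating the coefficients thus has no first-order cost. If $nh^{2p+1}\to0$, the usual normal interval is asymptotically valid.

### 3.3 Conditioning on the regressors

Finite-sample guarantees in the RDD are usually stated given the realized regressors (Armstrong and Kolesár 2018; Imbens and Wager 2019). With many covariates this is very costly.

**Proposition 4 (Conditional guarantees).** *Let $M\ge M_0(p)$, $L\to\infty$ and $L\le n$. For some law of $(Z,X)$, the following holds with probability tending to one over the realized regressors. Two members of $\mathcal P_L$ with this law give the same conditional distribution to the sample, and their values of $\gamma$ differ by at least $c(L/n)^p$.* (Proof in appendix.)

For $p=2$ and $L=n/(\log n)^{3/2}$, the conditional worst-case error is therefore at least of order $(\log n)^{-3}$. The unconditional minimax error is of order $n^{-2/5}$.

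## 4 Extensions

### 4.1 Known covariate moments

If $\mu$ and $\Gamma^\pm$ are known, so is $\alpha^\pm$. The sample average of $\kappa_h(|Z|)I^+(W'\alpha^+)Y$ then has bias $O(h^p)$ and variance $O(1/(nh))$ for every $L$. The loss in Theorem 1 thus comes from not knowing the covariate distribution.

In the lower bound, even $\mu$ is revealed. The covariates there contain of order $\log n$ weak factors whose correlations drift smoothly with $Z$. Sorting acts on the first factor, and its bias passes through the correlations to factors that are progressively harder to locate.

### 4.2 A single regression coefficient

Theorem 1 also holds for a single slope coefficient $e'\beta^+$, where $e$ is a coordinate vector and $L\ge2$. For the upper bound, set $\tilde\mu=e$, and replace the averages of $w_j(|Z|)W$ and $\kappa_h(|Z|)W$ by $1(j=0)e$ and $e$. The proof is unchanged. For the lower bound, rotate the revealed direction of sorting onto that coordinate axis. This gives the minimax rate for one coefficient of a varying-coefficient regression at a boundary point, without sparsity.

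## 5 Conclusions

Under Assumption 1 with $p=2$, linear adjustment for $L\le c_0n$ imbalanced covariates lowers the exponent $2/5$ by an amount of order $(L/n)^{2/3}$. The number of affordable controls is governed by the whole sample, not by the part inside the bandwidth. The constant multiplying $(L/n)^{2/3}$ is not determined here, and the finite-sample performance of the estimator remains to be studied.

## A Appendix: upper bounds

Constants $c,C$ depend only on $p,M,\kappa$, and $n$ is large. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

One inequality is used repeatedly. Let $(l_j)$ be a geometric sequence with ratio $2$ or $1/2$, and let $\lambda$ be a measure with $\lambda((0,l_j])\le l_j$. If $|\chi_j|\le1$ and $\chi_j$ vanishes outside $(0,l_j]$, then for scalars, vectors or matrices $c_j$,
$$\int\Big\|\sum_j\chi_jc_j\Big\|_F^2d\lambda\le6\sum_jl_j\|c_j\|_F^2. \tag{4}$$
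Indeed, $\int|\chi_j\chi_k|\,d\lambda\le\sqrt{l_jl_k}\,2^{-|j-k|/2}$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$.

**Lemma 5.** *Let $G_1,\dots,G_s$ be independent $L\times L$ matrices with independent standard normal entries, and let $C_0,\dots,C_s$ be fixed matrices of norm at most one. Let each of $u,v$ be either a fixed unit vector or an independent standard normal vector, and let $e\in\{0,1,2\}$ count the normal ones. Put*
$$S_\pi=u'C_0G_{\pi(1)}C_1\cdots G_{\pi(s)}C_sv.$$
*If $\bar L\ge\max\{L,s(s+1)\}$, then $\sum_\pi|E\,S_{\rm id}S_\pi|\le3^s\bar L^{(s+e-1)_+}$.*

*Proof.* The case $s=0$ is immediate. For $s\ge1$, expand both products in coordinates. The expectation identifies the row indices of $G_k$ in the two products, and likewise the column indices. Regard $u$ as carrying the column index, and $v$ the row index, of a fictitious $G_0$.

Let $c_\pi$ be the cycle $(0,\pi(1),\dots,\pi(s))$. If $e=2$, the expectation is a product of traces of products of the $C_i$ and their transposes, with one trace for each cycle of $c_\pi^{-1}c_{\rm id}$. Each trace is at most $\bar L$ in absolute value. A fixed $u$ or $v$ inserts $uu'$ or $vv'$ into one trace, which is then at most one.

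The map $\pi\mapsto c_\pi^{-1}c_{\rm id}$ is injective. The sum of $\bar L^{\#\text{cycles}}$ over all permutations of $s+1$ points is
$$\bar L(\bar L+1)\cdots(\bar L+s)\le\bar L^{s+1}+s(s+1)\bar L^s.$$
This proves the claim for $e=1,2$. For $e=0$, the identity has its two insertions in different traces and contributes at most $\bar L^{s-1}$. The other permutations contribute at most $s(s+1)\bar L^{s-1}$ in total. ∎

### Proof of Proposition 2

It suffices to treat one ordering of the halves. Put $\bar L=nH^{p+1}$. Then $\eta=\bar L/(nH)$, $\;\bar L\ge\max\{L,(\log n)^3\}$ and $J+1\le C\log n$.

*Step 1: first-step errors.* For a unit vector $v$, the $k$-th moment of $1(0<\pm Z\le H)(v'W)^2/H$ is at most $C^kk!H^{1-k}$. Apply Bernstein's inequality on a $1/4$-net of size $9^L$. With probability at least $1-Ce^{-\bar L}$, the first-step Gram matrices on both sides are within $C\sqrt\eta$ of their means. Call this event $\mathcal A$.

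These means are within $CH$ of $\Gamma^\pm$. Also $E\|\tilde g-g\|^2\le C(\eta+H^2)$, so $\zeta=1+\|\tilde g-g\|/\rho$ satisfies $E\zeta^2\le C$. For $\rho_0$ small, we have on $\mathcal A$
$$\|A\|\le2M,\quad\|I-A\Gamma\|\le C\rho,\quad\|\hat\alpha-\alpha\|\le C\rho,\quad\|\hat\beta-\beta\|\le C\rho\zeta.$$
From now on, condition on a first half in $\mathcal A$.

The kernel has bias $O(h_j^p)$ at bandwidth $h_j$. Hence the means of $u_j$, $E_j^k$ and $v_j/\zeta$ have norm at most
$$C\rho\quad(j=0),\qquad C\eta2^{-pj}\quad(j\ge1). \tag{5}$$
Summed over all $j\ge0$, the means of $u_j,E_j^k,v_j$ equal $\mu-\Gamma\hat\alpha$, $\;I-A\Gamma$ and $A(g-\Gamma\hat\beta)$.

*Step 2: the doubly robust term.* Let $\Psi(z;\alpha,\beta)=\mu(z)'\beta+\alpha'\{g(z)-\Gamma(z)\beta\}$. The difference $\Psi(\cdot;\hat\alpha,\hat\beta)-\Psi(\cdot;\alpha,\beta)$ has Hölder norm at most $C\rho\zeta$, and its value at $0$ is minus the quantity (2). Therefore
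$$P_F[\kappa_h(|Z|)\{\psi(\hat\alpha,\hat\beta)-\psi(\alpha,\beta)\}]$$
has mean equal to minus (2), up to $O(\rho\zeta h^p)$. By Assumption 1(i), its variance is at most $C\rho^2\zeta^2/(nh)$.

*Step 3: bias of the correction.* By independence, $\sum_qET_q$ is the expansion of (2) in $q$ and in the levels, with two groups of terms omitted. Those with $q>\lceil\log n\rceil$ total $O(\zeta/n)$ when $\rho_0$ is small, which is negligible.

The others have total level $i>J$. Write the bounds in (5) as $\rho_1\le1/2$ and $\epsilon2^{-pj}$. Among products of $k=q+2$ factors, those with total level $i$ and exactly $t$ nonzero levels contribute at most
$$\zeta\binom kt\rho_1^{k-t}\binom{i-1}{t-1}\epsilon^t2^{-pi}.$$
The sum $\sum_{k\ge2}\binom kt\rho_1^{k-t}$ is at most $6\rho_1$ for $t=1$ and at most $2^{t+1}$ for $t\ge2$. The omitted terms thus total at most
$$\zeta\sum_{i>J}\epsilon2^{-pi}\big[6\rho_1+4\{(1+2\epsilon)^{i-1}-1\}\big]\le C\zeta h^p(\rho+\eta\log n)n^{C\eta},$$
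because $\eta2^{-pJ}=h^p$ and $\epsilon=C\eta$ is small.

*Step 4: reduction to Gaussian noise.* The statistic $T_q$ is linear in each of the independent arrays $(u_j),(E_j^1),\dots,(E_j^q),(v_j)$. Replacing one array by another with the same mean and a larger covariance therefore preserves $ET_q$ and cannot decrease $ET_q^2$.

Let $\Sigma(z)=1(z>0)E[WW'\mid Z=z]$. Decompose the variance given $Z$, and use Assumption 1(ii) and (4). For any matrices $B_j$,
$$\operatorname{Var}\sum_j\langle B_j,E_j^k\rangle\le\frac{Cq}n\sum_j\frac{\|B_j\|_F^2}{h_j}+\frac{Cq}nE\Big(\sum_j\langle B_j,w_j(|Z|)A\Sigma(Z)\rangle\Big)^2.$$
So we may replace $E_j^k$ by
$$E[E_j^k]+\sqrt{\frac{Cq}{nh_j}}\,G_j^k+\sqrt{\frac{Cq}n}\,\varepsilon_kw_j(|Z_k|)A\Sigma(Z_k). \tag{6}$$
Here the $G_j^k$ are standard normal matrices, the $\varepsilon_k$ are random signs and the $Z_k$ are copies of $Z$, all independent. Likewise, by Assumption 1(i) and (4), we may replace $u_j$ and $v_j/\zeta$ by their means plus independent $N(0,CI/(nh_j))$ vectors.

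*Step 5: variance of the correction.* Expand $T_q$ by choosing one part of each array. There are at most $3^{q+2}$ choices, and choosing all the means gives $ET_q$. Consider any other choice, with $s$ Gaussian matrices, $t$ parts of the third kind in (6) and $e$ Gaussian end vectors. Put $r=s+t+e\ge1$.

By convexity we may fix the positions of the non-Gaussian middle factors. What remains is the average over the $s!$ orders of the Gaussian matrices. We sum over the levels in three stages.

- For the means, the triangle inequality and (5) cost $C\rho$ per factor.
- For parts of the third kind, apply the triangle inequality given the $Z_k$, and then (4) to each $Z_k$ with the functions $|w_j|$. This gives a sum of squares with weight $Cq/(nh_j)$ per factor.
- For the Gaussian parts, two products are uncorrelated unless they contain the same matrices $G_j^k$ and the same end vectors. Lemma 5 then gives a sum of squares with the additional factor $3^s\bar L^{(s+e-1)_+}/s!$.

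The second moment of the chosen term is therefore at most
$$C^{q+2}\zeta^2\rho^{2(q+2-r)}\,\frac{q^{s+t}\bar L^{(s+e-1)_+}}{s!\,n^r}\sum_{j_1+\dots+j_r\le J}\ \prod_{i=1}^rh_{j_i}^{-1}.$$
The last sum is at most $2h^{-1}H^{1-r}\binom{J+r-1}{r-1}$. Also $q^s/s!\le\exp(q)$, and $q^t\bar L^{(s+e-1)_+}\le(q+1)\bar L^{r-1}$. The bound becomes
$$\frac{C^{q+2}\zeta^2\rho^{2(q+1)}}{nh}\binom{J+r-1}{r-1}y^{r-1},\qquad y=\eta/\rho^2\le\tfrac14.$$
Since $\sum_k\binom{J+k}ky^k=(1-y)^{-J-1}\le n^{Cy}$, we obtain
$$\operatorname{sd}(T_q)\le C\zeta(C\rho)^{q+1}n^{Cy}/\sqrt{nh}.$$
For small $\rho_0$ the sum over $q$ is geometric. Combine it with Steps 2 and 3, and integrate over the first half using $E\zeta^2\le C$. ∎

### Proof of the upper bound in Theorem 1

The average $\bar\theta$ has bias $O(h^p)$ and variance $O(1/(nh))$. Take $h$ within a factor two of $n^{-1/(2p+1)}$, and take $\rho=\rho_0$, which is permitted for small $c_0$. We have $\eta\le(L/n)^{p/(p+1)}+(\log n)^{-2}$, and
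$$|\hat\gamma-\gamma|\le C(|\hat N_Y-N_Y|+|\hat N_D-N_D|).$$
Proposition 2 gives the bound on $\mathcal A$. Clipping makes the complement negligible. ∎

### Proof of Theorem 3

Here $\eta\log n\to0$. Proposition 2 with $\rho=2(\sqrt\eta+H)+\sqrt{\eta\log n}$ gives $\hat N_D-N_D=o_P(1)$ and
$$\hat N_Y-\gamma\hat N_D=n^{-1}\sum_i\kappa_h(|Z_i|)\varphi_i+o_P((nh)^{-1/2}).$$
The average has mean $N_Y-\gamma N_D+O(h^p)=O(h^p)$. Assumption 1(i) gives $E[|\varphi|^3\mid Z]\le C$ for $|Z|\le1$. This yields Lyapunov's condition and a law of large numbers for $h\kappa_h^2\varphi^2$. By Step 1, the sample average of $h\kappa_h^2(\hat\varphi-\varphi)^2$ is $O_P(\rho^2+|\hat\gamma-\gamma|^2)=o_P(1)$. The truncations are inactive with probability tending to one, and the claims follow. ∎

## B Appendix: lower bounds

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Set $\chi=0$ on the negative axis.

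If $l_j\le1$ is a geometric sequence with ratio $2$ or $1/2$, and $\|c_j\|\le4$, then any finite sum $\sum_jc_jl_j^p\chi(z/l_j)$ has Hölder norm at most $C(p)$ on $[0,1]$. The reason is that at most one term has a nonzero derivative at any $z$, so the $k$-th derivative is $O(z^{p-k})$ for each $k\ge1$.

The next lemma says that, after weak side information has been added, an unknown matrix acts on a new observation almost like its posterior mean.

**Lemma 6.** *Let $b=n^{1/24}$, let $\Xi$ be a random matrix with $E\|\Xi\|_F^2\le b^2$, and let $\mathcal G$ be a $\sigma$-field. Independently, take a matrix Brownian motion $B$ and a time $s$ uniform on $[0,\sqrt n]$. Let $\mathcal G^*$ be generated by $\mathcal G$, $s$ and $(r\Xi+B_r)_{r\le s}$, and put $\hat\Xi=E[\Xi\mid\mathcal G^*]$. Let the matrix $U$ be conditionally independent of $\Xi$ given $\mathcal G^*$, and let $G$ be an independent standard normal matrix. Then the laws of*
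$$(\mathcal G^*,U,\Xi U+G)\quad\text{and}\quad(\mathcal G^*,U,\hat\Xi U+G)$$
*differ in total variation by at most $n^{-1/8}+P(\|U\|>b)$.*

*Proof.* Let $\hat\Xi_r$ be the posterior mean at time $r$. The function $k(r)=E\|\hat\Xi_r\|_F^2$ is nondecreasing and at most $b^2$.

For fixed $s$, compare the observed process on $[s,s+b^2]$ with a Brownian motion with drift $\hat\Xi_s$. By the innovation representation and Girsanov's theorem, the expected conditional Kullback–Leibler divergence is at most
$$\tfrac12\int_s^{s+b^2}E\|\hat\Xi_r-\hat\Xi_s\|_F^2\,dr\le\tfrac12b^2\{k(s+b^2)-k(s)\}.$$
Its average over $s$ is at most $b^6/(2\sqrt n)$. By Pinsker's inequality, $(\mathcal G^*,b\Xi+G_1)$ and $(\mathcal G^*,b\hat\Xi+G_1)$ are within $n^{-1/8}$, where $G_1$ is standard normal.

Now draw $U$ from its law given $\mathcal G^*$. If $\|U\|\le b$, multiply on the right by $U/b$ and add $G_2(I-U'U/b^2)^{1/2}$, with $G_2$ a new standard normal matrix. This produces the two laws in the statement. ∎

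### Proof of the lower bound in Theorem 1

Throughout, $Z$ is uniform on $[-1,1]$ and $D=1(Z>0)$, so that $N_D=1$.

If $L\le n/(\log n)^{1+1/p}$, the claimed bound is of order $n^{-p/(2p+1)}$. It follows from the usual two-point argument, with independent standard normal $X$ and $Y=\pm\ell^p\chi(Z/\ell)+N(0,1)$, where $\ell=cn^{-1/(2p+1)}$. So assume $L>n/(\log n)^{1+1/p}$.

*Step 1: the construction.* Put $K=L-1$ and $\nu=n/K$. For a small constant $c_1=c_1(p)$, let
$$H_*=c_1\nu^{-1/(p+1)},\qquad a=H_*^p,\qquad\tau=\nu H_*^{2p+1}=c_1^{p+1}a,\qquad x=1-96\tau\ge\tfrac12,$$
$$m=\Big\lfloor\frac{\log_2n}{16(2p+1)}\Big\rfloor,\qquad\ell^{2p+1}=\frac{x^m}{100\,n},\qquad l_j=2^{-j}H_*,\qquad\ell_i=2^i\ell.$$
On $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$, let $S$ be the shift $Se_i=e_{i+1}$, $Se_m=0$. Define
$$\Phi(z)=\sum_{j=1}^ml_j^p\chi(z/l_j)\{2I-S^j-(S')^j\},\qquad\delta(z)=\sum_{i=0}^m\ell_i^p\chi(z/\ell_i)e_i.$$
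For small $c_1$ we have $0\preceq\Phi(z)\preceq I$. For large $n$ we have $\ell_m\le l_m/2$, so $\Phi(z)=\Phi(0)$ on $(0,\ell_m]$.

The parameters are a uniform sign $\sigma$ and an independent $K\times(m+1)$ matrix $\Lambda$ with independent $N(0,1/K)$ entries. Let $Y\sim N(0,1)$, $\varepsilon\sim N(0,I_K)$ and $F\sim N(0,\Phi(Z))$ be independent given $Z$. Set
$$X=\Lambda e_0+\varepsilon\quad(Z<0),\qquad X=\Lambda\{F+\sigma Y\delta(Z)\}+\varepsilon\quad(Z>0).$$
The event $\mathcal E=\{\|\Lambda'\Lambda-I\|\le K^{-1/3}\}$ has probability tending to one, since $E\|\Lambda'\Lambda-I\|_F^2\le Cm^2/K$. On $\mathcal E$, the vector $(Y,X)$ is Gaussian given $Z$, with bounded mean and well-conditioned covariance. Assumption 1 holds with some $M_0(p)$.

*Step 2: the size of the effect.* We have $\beta^-=0$ and $\mu=(1,(\Lambda e_0)'/2)'$. Gaussian regression on the right side gives
$$\gamma=\frac{\sigma\,e_0'\Theta\delta(0)}{2\{1+\delta(0)'\Theta\delta(0)\}},\qquad\Theta=\Lambda'(I+\Lambda\Phi(0)\Lambda')^{-1}\Lambda=\{(\Lambda'\Lambda)^{-1}+\Phi(0)\}^{-1}.$$
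Write $I+\Phi(0)=(1+a_*)I-\sum_ja2^{-pj}\{S^j+(S')^j\}$, where $a_*=2a\sum_{j=1}^m2^{-pj}\le1$. All terms in the Neumann series of its inverse have nonnegative entries. Keep only the increasing paths from $0$ to $i$. The $(0,0)$ entry of the inverse is at least $1/2$, and for $i\ge1$ the $(0,i)$ entry is at least
$$\tfrac12\,2^{-pi}\sum_{r\ge1}\binom{i-1}{r-1}(a/2)^r=\tfrac12\,2^{-pi}\,(a/2)(1+a/2)^{i-1}.$$
Thus $e_0'(I+\Phi(0))^{-1}\delta(0)\ge\frac12\ell^p(1+a/2)^m$. On $\mathcal E$, replacing this inverse by $\Theta$ costs $O(K^{-1/3}2^{pm}\ell^p)=o(\ell^p)$. For small $c_1$ we have $x(1+a/2)\ge1+a/4$. Hence, on $\mathcal E$,
$$\sigma\gamma\ge c\,\ell^p(1+a/2)^m\ge c\,n^{-p/(2p+1)}(1+a/4)^m. \tag{7}$$
Since $a\ge c(L/n)^{p/(p+1)}$ and $m\ge c\log n$, this is the required size. It remains to show that $\sigma$ cannot be recovered.

*Step 3: what can be learned about the loadings.* Consider the auxiliary data $X_t^\circ=\Lambda F_t+\varepsilon_t$ for $t\le n$, noting that $F_t=0$ when $Z_t<0$. Let $\mathbf F$ be the matrix with rows $F_t'/\sqrt K$. Let $\mathcal H$ be generated by $\Lambda e_0$, all $(Z_t,X_t^\circ)$, and independent side information as in Lemma 6 on each of $\Lambda$ and $\mathbf F$. Both matrices satisfy the lemma's moment condition, because $\nu$ and $m$ are bounded by powers of $\log n$.

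With hats denoting means given $\mathcal H$, put $Q=E\hat\Lambda'\hat\Lambda$ and $P=E\hat{\mathbf F}'\hat{\mathbf F}$. Let $\Pi=I-e_0e_0'$ and $\epsilon_n=Cn^{-1/8}\log n$. I claim that
$$P\preceq\nu E[\Phi(Z)Q\Phi(Z)]+\nu\epsilon_nI,\qquad Q\preceq e_0e_0'+\Pi P\Pi+\epsilon_nI. \tag{8}$$

Both inequalities follow from one argument. In Lemma 6, suppose that $U$ is a vector that is normal given $\mathcal G^*$, with covariance $V\preceq I$, and that $P(\|U\|>b)\le1/n$. Suppose we observe $\Xi U+G$, together with a direct Gaussian measurement of $U$ with precision at most $\sqrt n/K$.

If $\Xi$ is replaced by $\hat\Xi$, this is a linear Gaussian model. The posterior mean of $U$ then has conditional covariance at most $V\hat\Xi'\hat\Xi V+(\sqrt n/K)I$.

For a unit vector $w$, the minimum mean squared errors for $w'(U-E[U\mid\mathcal G^*])$ in the two models differ by $O(n^{-1/8}\log n)$. To see this, clip that variable at $\pm3\sqrt{\log n}$, which changes it by at most $1/n$ in $L^2$, and apply Lemma 6 to the resulting bounded loss. So the posterior mean $\hat U$ in the true model satisfies
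$$E\operatorname{Cov}(\hat U\mid\mathcal G^*)\preceq E[V\hat\Xi'\hat\Xi V]+\epsilon_nI. \tag{9}$$

For the first inequality in (8), take $\Xi=\Lambda$ and $U=F_t$. Obtain $\mathcal G^*$ from $\mathcal H$ by removing $X_t^\circ$ and row $t$ of the side information on $\mathbf F$. Then $V=\Phi(Z_t)$, the matrix $\hat\Xi$ is independent of $Z_t$, and $E\hat\Xi'\hat\Xi\preceq Q$ by Jensen's inequality. Sum (9) over $t$ and divide by $K$.

For the second, take $\Xi=\mathbf F$ and let $U$ be $\sqrt K$ times row $k$ of $\Lambda$. Remove coordinate $k$ of every $X_t^\circ$ and row $k$ of the side information on $\Lambda$. Then $V=\Pi$, the conditional mean of $U$ has second moment $e_0e_0'$, and $E\hat\Xi'\hat\Xi\preceq P$. Average (9) over $k$. This proves (8).

*Step 4: solving (8).* Let $d^2=x2^{2p+1}\ge1$ and $\Omega=\operatorname{diag}(1,d,\dots,d^m)$. Then $\|\Omega\{2I-S^j-(S')^j\}\Omega^{-1}\|\le4d^j$. By (4), and because $Z$ has density $1/2$,
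$$\nu E\|\Omega\Phi(Z)Q^{1/2}\|_F^2\le48\,\nu\sum_jl_j^{2p+1}d^{2j}\operatorname{tr}(\Omega Q\Omega)\le\frac{48\tau}{1-x}\operatorname{tr}(\Omega Q\Omega)=\tfrac12\operatorname{tr}(\Omega Q\Omega).$$
Also $\operatorname{tr}\Omega^2\le(m+1)n^{1/16}$, so $(1+\nu)\epsilon_n\operatorname{tr}\Omega^2\to0$. Taking weighted traces in (8) gives $\operatorname{tr}(\Omega Q\Omega)\le3$ for large $n$. Hence
$$\sum_{i=0}^m2^{(2p+1)i}Q_{ii}\le3x^{-m}. \tag{10}$$

*Step 5: the sign cannot be recovered.* Let $\mathcal T=\{t:0<Z_t\le\ell_m\}$. Let $\Delta$ have columns $Y_t\delta(Z_t)$ for $t\in\mathcal T$. Let the columns of $O$, at most $m+1$ in number, be an orthonormal basis of the row space of $\Delta$.

Given $\Lambda$ and all $(Y_t,Z_t)$, the columns of $X_{\mathcal T}^\circ$ are independent, identically distributed centred Gaussian vectors. By rotation invariance, the actual covariates in $\mathcal T$ can be generated as
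$$X_{\mathcal T}^\circ(I-OO')+\xi O',\qquad\xi=\Lambda U+G,\qquad U=\sigma\Delta O+F^*,$$
where $F^*$ has new independent $N(0,\Phi(0))$ columns and $G$ is standard normal. The remaining covariates are $X_t^\circ$ or $X_t^\circ+\Lambda e_0$. So the sample can be generated from $\mathcal H$, the $Y_t$ and $\xi$.

We have $E\|U\|_F^2\le Cn^{1/16}=o(b^2)$. Apply Lemma 6 for each sign, with $\mathcal G^*$ generated by $\mathcal H$ and the $Y_t$. It replaces $\xi$ by $\hat\Lambda U+G$ at a cost $o(1)$ in total variation. After this replacement, the laws for $\sigma=\pm1$ are within $E\min\{1,\|\hat\Lambda\Delta\|_F\}$, even if $F^*$ is revealed.

Since $n\ell\to\infty$, Chebyshev's inequality shows that, with probability tending to one, $\#\{t:0<Z_t\le\ell_i\}\le n\ell_i$ for all $i$. Restricted to this event, (4) for the empirical measure and (10) give
$$E\|\hat\Lambda\Delta\|_F^2\le6n\sum_i\ell_i^{2p+1}Q_{ii}\le18\,n\ell^{2p+1}x^{-m}=0.18.$$
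The two sample laws are thus within $\sqrt{0.18}+o(1)<1/2$ in total variation. Every estimator therefore has $\sigma\tilde\gamma\le0$ with probability at least $1/4$. Together with (7) and $P(\mathcal E)\to1$, this proves the bound. ∎

### Proof of Proposition 4

Take $Z$ and $D$ as above. Let $X\sim N(0,I_K)$ on the right and $X\sim N(\lambda,I_K)$ on the left, where $K=L-1$ and $\|\lambda\|=1$. Put $l=K/(2n)$.

With probability tending to one, at most $K/2$ observations have $Z_i\in(0,l]$. Their covariates span a uniformly distributed subspace. So the projection $v$ of $\lambda$ onto its orthogonal complement has $\|v\|^2\ge1/4$ with probability tending to one.

The two models $Y=\pm l^p\chi(Z/l)v'X+N(0,1)$ belong to $\mathcal P_L$. Both regression functions vanish at every sample point, while $\gamma=\pm l^p\|v\|^2/2$. ∎
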